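# The Communication Complexity of Sparse Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sha, Zhou, Kong and Li proposed CEPS, in which $m$ nodes train an $s$-sparse model in $\mathbb R^n$ by exchanging one-bit measurements. Its convergence bound has non-vanishing error terms and an exponential network constant, and it assumes bounded heterogeneity and exact one-bit recovery. We give an algorithm that needs neither assumption and drives the sparse stationarity gap to zero at the rate $7\ell\Delta/T$, where $\ell$ is the smoothness constant and $\Delta$ the initial gap. Each node broadcasts $\widetilde O(1+\sqrt{ns/m})$ bits per iteration. We then prove a lower bound for randomized first-order protocols with arbitrary messages. For $m\le ns$ and $s$ at least polylogarithmic, the optimal number of broadcast bits for accuracy $\varepsilon$ is
$$\widetilde\Theta\big(mn+\sqrt{mns}\;\ell\Delta/\varepsilon^2\big).$$
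A variant of the algorithm is differentially private at the level of nodes.

## I. Introduction

In decentralized federated learning (DFL), nodes train a common model without a server, and communication is usually the scarce resource. Sparse DFL (SDFL) [1] restricts the model to $s$ nonzero entries, so that it has a short description. The local gradients remain dense, however, and only their average indicates which coordinates belong in the model. It is therefore unclear how much communication sparsity saves.

Written for the average loss $f$, the main theorem of [1] states that the averaged iterates $\boldsymbol\varpi^a$ of CEPS satisfy
$$\frac1T\sum_{a<T}\mathbb E\|\nabla f(\boldsymbol\varpi^{a})\|^2\le \frac{8c\,(f(0)-\inf f)}{T}+\frac{c_0\zeta^2}{c}+\frac{16k_0e_\infty}{m},\qquad c\ge c_0 .\tag{1}$$
Here $c_0\ge \ell m^{2mB}$, $B$ measures connectivity, $\zeta$ bounds heterogeneity, and $k_0$ counts local steps. The quantity $e_\infty$ is the supremum of the local projection and noise errors. The theorem also assumes that real vectors are recovered exactly from finitely many signs. It thus gives neither convergence to a stationary point nor a bit count. This paper gives both, and shows that the count is optimal up to logarithms.

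**Table I.** Total communication for accuracy $\varepsilon$, with $K=\ell\Delta/\varepsilon^2$ and $m\le ns$. Logarithms are omitted.

| | Sparse model | Error floor | Communication |
|---|---|---|---|
| CEPS [1] | Yes | Yes | No bound |
| MARINA, DASHA [7], [8] | No | No | $mn+\sqrt m\,nK$ |
| Theorem 1 | Yes | No | $mn+\sqrt{mns}\,K$ |
| Theorem 2 (lower bound) | Yes | – | $mn+\sqrt{mns}\,K$ |

### A. Prior Arts

*1) Sparse Distributed Learning:* Distributed hard thresholding has been studied for compressed sensing [3], federated estimation [4] and quantile regression [5]. Communication logarithmic in $n$ is possible for norm-bounded linear models with convex losses [6]. These works do not determine the bit complexity for general smooth losses. The follow-up [2] to [1] drops the sparsity constraint.

*2) Communication Efficiency:* The closest upper bounds are those of MARINA [7] and DASHA [8] for unconstrained problems. BEER [9] attains the rate $O(1/T)$ with compressed gossip. The lower bounds of [10] concern zero-respecting algorithms and prescribed classes of compressors. For arbitrary messages, bounds of order roughly $mn$ are known for optimization [11] and sparse mean estimation [12]. The former grow only logarithmically in $1/\varepsilon$.

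*3) Communication Topology:* Exact convergence on time-varying networks with row-stochastic mixing was obtained in [13], for unconstrained problems and dense messages. Network coding [14] reduces the cost of relaying on dynamic networks.

*4) Privacy Preservation:* Gradient differences give the exponent $2/3$ in private nonconvex optimization [15], [16], with polynomial dependence on $n$.

### B. Our Contribution

- *Exact convergence.* Theorem 1 has no error floor and assumes neither bounded heterogeneity nor exact recovery. Under the connectivity condition of [1], the network constant is $O(mB)$.
- *Fewer bits.* The leading term improves the dense bounds of [7], [8] by a factor of order $\sqrt{n/(s\ln(en/s))}$, although all gradients may be dense.
- *Optimality.* Theorem 2 matches the upper bound in $m$, $n$, $s$ and $\varepsilon$ simultaneously, up to logarithms.
- *Privacy.* Theorem 3, a by-product, gives a private variant whose error depends on $n$ only logarithmically.

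The upper bounds concern a new algorithm, not CEPS. Its tracking recursion is that of DASHA [8], its encoder combines [17] and [18], and the use of $\ell_p$ norms for martingales follows [19]. What is new is the analysis of the tracking error along sparse directions.

The lower bound uses hidden directions as in [20], the direct-sum and Hellinger arguments of [21], and the Fisher information argument of [22]. These are applied to a planted problem related to [12]. What is new is a smooth loss that forces the nodes to solve many such problems in sequence on the same coordinates.

### C. Organization

Section II fixes the model, Section III describes the algorithm, and Section IV states the theorems. Section V concludes. Proofs of the theorems are in the Appendix.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf w_I$ for the restriction of $\mathbf w$ to the coordinates in $I$. For $1\le s\le n$, let
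$$\Omega:=\{\mathbf w\in\mathbb R^n:\|\mathbf w\|_0\le s\},\qquad \Lambda:=s\ln(en/s)\le n .$$
The projection $\mathbb P_\Omega$ keeps $s$ entries of largest magnitude, with ties broken by index. Constants in $O(\cdot)$ are absolute.

### B. Decentralized Federated Learning

There are $m\ge2$ nodes. Node $i$ may query the value and gradient of its loss $f_i$ anywhere in $\mathbb R^n$.

In a *protocol*, the nodes have shared and private randomness and unlimited computation, and they broadcast bits. The bits already sent and the shared randomness determine who sends next and when the protocol stops. Node 1 then outputs a point of $\Omega$. The *cost* is the maximum total number of bits.

This model can simulate any algorithm with fixed-length messages on a data-independent sequence of graphs. Our lower bound therefore applies to all such networks.

### C. Sparse DFL

The task is to minimize $f:=\frac1m\sum_if_i$ over $\Omega$. The gradient need not vanish at a solution. For $\mathbf w\in\Omega$ and a smoothness constant $\ell$, we therefore use the gap
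$$\mathcal G(\mathbf w):=\max_{\mathbf v\in\Omega}\big\{-6\ell\langle\nabla f(\mathbf w),\mathbf v-\mathbf w\rangle-9\ell^2\|\mathbf v-\mathbf w\|^2\big\}\ge0,\tag{2}$$
which is standard in proximal methods [23]. It vanishes exactly at the $3\ell$-stationary points of [24].

Let $\mathcal E(\mathbf w)$ be the squared distance from $3\ell\mathbf w-\nabla f(\mathbf w)$ to $\Omega$. Completing the square gives
$$\|\nabla f(\mathbf w)\|^2=\mathcal G(\mathbf w)+\mathcal E(\mathbf w).\tag{3}$$
So $\mathcal G$ is the squared gradient norm minus the projection error of an exact gradient step.

### D. Differential Privacy

A protocol is *node-level $(\varepsilon_0,\delta_0)$-private* if
$$\Pr[\Pi\in S]\le e^{\varepsilon_0}\Pr[\Pi'\in S]+\delta_0$$
for every event $S$. Here $\Pi$ and $\Pi'$ are the transcripts, including the shared randomness, on two instances that differ in one loss.

## III. SDFL via One-Bit Tracking

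### A. Algorithm Design

All nodes hold the same model $\mathbf w^k$ and the same gradient estimate $\mathbf g^k$. Node $i$ also knows its own accumulated transmission error $\mathbf e_i^k$. Let $G\ge\max_i\|\nabla f_i(0)\|$ be known.

> **Algorithm 1** (parameters $d,\alpha,T_0,T$).
> Set $\mathbf w^0=0$ and $\lambda^0=G$. Every quantity with superscript $-1$ is zero. For $k=0,\dots,T_0+T-1$:
>
> 1. Node $i$ computes $\mathbf q_i^k=\nabla f_i(\mathbf w^k)$, $\boldsymbol\delta_i^k=\mathbf q_i^k-\mathbf q_i^{k-1}$ and $\mathbf v_i^k=\boldsymbol\delta_i^k-\alpha\mathbf e_i^{k-1}$.
> 2. Let $Y_i^k=r_i^{k-1}+\alpha\|\mathbf z_i^{k-1}\|+\lambda^k+\lambda^{k-1}$, which all nodes know. Node $i$ finds the least $j\in\{1,\dots,16\}$ with $r_i^k:=jY_i^k/16\ge\|\mathbf v_i^k\|$.
> 3. Node $i$ broadcasts $j$ and the $d$ signs (4) for $(\mathbf v_i^k,r_i^k)$, with $\gamma=1$. All nodes decode $\mathbf z_i^k$.
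> 4. Set $\mathbf e_i^k=\mathbf e_i^{k-1}+\mathbf z_i^k-\boldsymbol\delta_i^k$ and $\mathbf g^k=\mathbf g^{k-1}+\frac1m\sum_i\mathbf z_i^k$.
> 5. Set $\mathbf w^{k+1}=\mathbf w^k$ if $k<T_0$, and $\mathbf w^{k+1}=\mathbb P_\Omega(\mathbf w^k-\mathbf g^k/(2\ell))$ otherwise. Set $\lambda^{k+1}=\ell\|\mathbf w^{k+1}-\mathbf w^k\|$.

Appendix C shows that the integer $j$ in Step 2 always exists.

### B. One-bit Compressive Sensing

Let $\|\mathbf v\|\le r$ and $\gamma\in(0,1]$. Each encoding draws a fresh shared matrix $\mathbf\Phi\in\mathbb R^{d\times n}$ and a private vector $\boldsymbol\xi\in\mathbb R^d$, both standard Gaussian. It also draws a private vector $\boldsymbol\iota$ of independent signs with mean $\gamma$. The message and its decoding are
$$\mathbf c=\boldsymbol\iota\odot\operatorname{sign}\Big(\mathbf\Phi\mathbf v+\sqrt{r^2-\|\mathbf v\|^2}\,\boldsymbol\xi\Big),\qquad \mathbf z=\sqrt{\frac\pi2}\,\frac{r}{\gamma d}\,\mathbf\Phi^\top\mathbf c.\tag{4}$$

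### C. Communication Efficiency

Each node sends $d+4$ bits per iteration. When $d\ll n$, the vector $\mathbf z$ is a poor Euclidean estimate of $\mathbf v$. A sparse step, however, sees the error only along $2s$-sparse directions. There each iteration adds a relative squared error of order $\Lambda/(md)$, and the feedback removes it in about $n/d$ iterations. Keeping the product small requires $d\asymp\sqrt{n\Lambda/m}$.

### D. Partial Device Participation

Suppose that each node hears only some neighbours in each round. As in the analysis of [1], assume that the links used in any $B+1$ consecutive rounds form a strongly connected graph. Let every node forward all packets of the current iteration that it knows, which takes $m(d+5)$ bits.

In each window of $B+1$ rounds, every packet not yet known to all reaches a new node. One iteration of Algorithm 1 is therefore carried out exactly in $(m-1)(B+1)$ rounds, however the neighbours are selected.

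## IV. Theoretical Analysis

### A. Convergence Analysis

**Assumption 1.** Each $f_i$ is bounded below, has an $\ell$-Lipschitz gradient, and satisfies $\|\nabla f_i(0)\|\le G$. Moreover, $f(0)-\inf_\Omega f\le\Delta$.

We choose
$$d:=\Big\lceil\max\big\{166\sqrt{n\Lambda/m},\ 1050\Lambda/m\big\}\Big\rceil,\qquad\alpha:=\min\{1,\ d/(26n)\}.\tag{5}$$
Since $\Lambda\le n$, we have $d=O(1+\sqrt{n\Lambda/m})$.

**Theorem 1.** *Under Assumption 1 and (5), for all $T_0\ge0$ and $T\ge1$, Algorithm 1 satisfies*
$$\frac1T\sum_{k=T_0}^{T_0+T-1}\mathbb E\,\mathcal G(\mathbf w^k)\le\frac{6\ell\Delta+2e^{-\alpha T_0/3}G^2}{T}.$$

*Proof.* See Appendices A–C. ∎

Take $T_0=\lceil 3\alpha^{-1}\ln(1+2G^2/(\ell\Delta))\rceil$, so that the bound is at most $7\ell\Delta/T$. By (3),
$$\frac1T\sum_k\mathbb E\|\nabla f(\mathbf w^k)\|^2\le\frac{7\ell\Delta}T+\frac1T\sum_k\mathbb E\,\mathcal E(\mathbf w^k).$$
In contrast to (1), there is no heterogeneity term, and the iterates are feasible and common to all nodes. The projection error has coefficient one, and $\|\nabla f\|^2\ge\mathcal E$ holds at every feasible point. On the networks of Section III-D, with $T\ge T_0$, the first term is at most $14m(B+1)\ell\Delta/R$, where $R$ is the total number of rounds.

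**Corollary 1.** *Let $K:=\ell\Delta/\varepsilon^2\ge1$. Under Assumption 1, a point $\mathbf w\in\Omega$ with $\mathcal G(\mathbf w)\le\varepsilon^2$ can be found with probability at least $3/4$ at cost*
$$O\Big(mn\ln\big(2+\tfrac{G^2}{\ell\Delta}\big)+\big(m+\sqrt{mns\ln(en/s)}\big)K\Big).$$

*Proof.* Take $T=\lceil28K\rceil$, output a uniformly chosen one of the $T$ iterates, and apply Markov's inequality. The cost is $m(d+4)(T_0+T)$, and $(d+4)/\alpha=O(n)$. ∎

### B. Lower Bound

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds. Let $m\ge2$, $Q\ge1$, $K:=\ell\Delta/\varepsilon^2\ge C$, and*
$$C\ln K\cdot\ln(mQK)\le s\le n,\qquad G^2=Cmn\varepsilon^2/s .$$
*Suppose a protocol makes at most $Q$ queries per node. Suppose also that on every instance satisfying Assumption 1, it outputs $\mathbf w\in\Omega$ with $\mathcal G(\mathbf w)\le\varepsilon^2$ with probability at least $1/2$. Then its cost is at least*
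$$c\,\frac{mn+\sqrt{mns}\,K}{\ln(en/s)} .$$

*Proof.* See Appendix D. ∎

On this class, Algorithm 1 makes a number of queries polynomial in $m,n,K$. Corollary 1 and Theorem 2 therefore agree up to logarithms whenever $m\le ns$ and $s$ exceeds a constant multiple of $\ln K\ln(mnK)$.

In particular, a method that finishes in $O(K)$ iterations needs $\widetilde\Omega(\sqrt{ns/m})$ bits per node per iteration on average. Messages of the size of a sparse model do not suffice when $n$ is much larger than $ms$.

### C. Privacy Guarantee

**Assumption 2.** $\|\nabla f_i(\mathbf w)\|\le u$ for all $\mathbf w\in\Omega$ and all $i$.

For $0<\varepsilon_0\le1$ and $0<\delta_0\le1/e$, put
$$\varepsilon_1:=\frac{\varepsilon_0}{3\sqrt{\ln(1/\delta_0)}},\qquad \kappa:=\frac{175\Lambda}{m\varepsilon_1^2}.$$
The private variant uses $T_0=0$, $d=1$ and $\alpha=12\kappa T$. It replaces Steps 1–4 by
$$\mathbf v_i^k=\mathbf q_i^k-(1-\alpha)\mathbf q_i^{k-1},\qquad \mathbf g^k=(1-\alpha)\mathbf g^{k-1}+\tfrac1m\textstyle\sum_i\mathbf z_i^k .$$
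Here $\mathbf z_i^k$ is obtained from $\mathbf v_i^k$ by (4), with
$$(r,\gamma)=\begin{cases}\big(u,\ \tanh(\varepsilon_1/2)\big),&k=0,\\ \big(\lambda^k+\alpha u,\ \tanh(\varepsilon_1/(2\sqrt T))\big),&k\ge1.\end{cases}$$

**Theorem 3.** *Under Assumptions 1 and 2, if $12\kappa T\le1$, the private variant is node-level $(\varepsilon_0,\delta_0)$-private and*
$$\frac1T\sum_{k<T}\mathbb E\,\mathcal G(\mathbf w^k)\le\frac{6\ell\Delta}T+9\kappa u^2+216\kappa^2T^2u^2 .$$

*Proof.* See Appendix E. ∎

For large $m$, the choice $T=\lceil(\ell\Delta)^{1/3}(\kappa u)^{-2/3}\rceil$ is admissible and gives the error $O((\kappa u\ell\Delta)^{2/3}+\kappa u^2)$.

## V. Conclusion

Sparsity lowers the communication needed per iteration from $\sqrt m\,n$ to $\sqrt{mns}$ bits, up to logarithms, and no first-order protocol does better. The tight statement counts each broadcast bit once; the optimal cost of relaying on a given multi-hop network is not determined here. The logarithmic gap and the case of very small $s$ also remain open. The results are theoretical, and the constants have not been optimized.

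## References

1. S. Sha, S. Zhou, L. Kong, G. Y. Li, "Sparse decentralized federated learning," arXiv:2308.16671.
2. S. Sha, S. Zhou, X. Wang, L. Kong, G. Y. Li, "Decentralized federated learning by partial message exchange," arXiv:2603.01730.
3. S. Patterson, Y. C. Eldar, I. Keidar, "Distributed compressed sensing for static and time-varying networks," arXiv:1308.6086.
4. Q. Tong et al., "Federated nonconvex sparse learning," arXiv:2101.00052.
5. C. Yang, J. Shi, Z. Zhu, "Decentralized sparse quantile regression," arXiv:2611.04612.
6. J. Acharya, C. De Sa, D. J. Foster, K. Sridharan, "Distributed learning with sublinear communication," arXiv:1902.11259.
7. E. Gorbunov, K. Burlachenko, Z. Li, P. Richtárik, "MARINA: Faster non-convex distributed learning with compression," ICML, 2021.
8. A. Tyurin, P. Richtárik, "DASHA: Distributed nonconvex optimization with communication compression and optimal oracle complexity," ICLR, 2023.
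9. H. Zhao, B. Li, Z. Li, P. Richtárik, Y. Chi, "BEER: Fast $O(1/T)$ rate for decentralized nonconvex optimization with communication compression," NeurIPS, 2022.
10. X. Huang, Y. Chen, W. Yin, K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," arXiv:2206.03665.
11. D. Alistarh, J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222.
12. M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," STOC, 2016.
13. L. Liang, Y. Song, K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.
14. B. Haeupler, D. Karger, "Faster information dissemination in dynamic networks via network coding," arXiv:1104.2527.
15. A. Lowy, A. Ghafelebashi, M. Razaviyayn, "Private non-convex federated learning without a trusted server," arXiv:2203.06735.
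16. H. Tran, A. Cutkosky, "Momentum aggregation for private non-convex ERM," NeurIPS, 2022.
17. Y. Plan, R. Vershynin, "Robust 1-bit compressed sensing and sparse logistic regression," IEEE Trans. Inf. Theory, 2013.
18. K. Knudson, R. Saab, R. Ward, "One-bit compressive sensing with norm estimation," IEEE Trans. Inf. Theory, 2016.
19. A. Juditsky, A. Nemirovski, "Large deviations of vector-valued martingales in 2-smooth normed spaces," arXiv:0809.0813.
20. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, "Lower bounds for finding stationary points I," Math. Program., 2020.
21. Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, "An information statistics approach to data stream and communication complexity," J. Comput. Syst. Sci., 2004.
22. L. P. Barnes, Y. Han, A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," JMLR, 2020.
23. H. Karimi, J. Nutini, M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," ECML PKDD, 2016.
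24. A. Beck, Y. C. Eldar, "Sparsity constrained nonlinear optimization: Optimality conditions and algorithms," SIAM J. Optim., 2013.
25. M. Bun, T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," TCC, 2016.

## Appendix

### A. Basic Inequalities

Put $p:=2\ln(en/s)\ge2$ and $\Psi(\mathbf x):=2s^{1-2/p}\|\mathbf x\|_p^2$. Hölder's inequality gives
$$\langle\mathbf x,\mathbf y\rangle^2\le\Psi(\mathbf x)\|\mathbf y\|^2\qquad\text{whenever }\|\mathbf y\|_0\le2s.\tag{6}$$

The function $\|\mathbf x\|_p^2$ is convex and $C^1$. For $\mathbf x\ne0$, differentiation gives
$$\nabla^2\|\mathbf x\|_p^2\preceq2(p-1)\operatorname{diag}\big((|x_j|/\|\mathbf x\|_p)^{p-2}\big).$$
This Hessian has norm at most $2(p-1)$ and, by Hölder's inequality, trace at most $2(p-1)n^{2/p}$. Hence, for a centred random vector $\mathbf y$,
$$\mathbb E\|\mathbf x+t\mathbf y\|_p^2\le\|\mathbf x\|_p^2+(p-1)t^2\cdot\begin{cases}\mathbb E\|\mathbf y\|^2&\text{in general},\\ n^{2/p}&\text{if }\mathbf y\sim\mathcal N(0,\mathbf\Sigma),\ \mathbf\Sigma\preceq\mathbf I.\end{cases}\tag{7}$$
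The first case is Taylor's inequality. In the second, Jensen's inequality reduces the claim to $\mathbf\Sigma=\mathbf I$. The derivative of the left side with respect to $t^2$ is then half the expected trace of the Hessian.

### B. Key Lemmas

**Lemma 1.** *The vector $\mathbf z$ in (4) satisfies $\mathbb E\mathbf z=\mathbf v$ and $\mathbb E\|\mathbf z-\mathbf v\|^2\le\pi nr^2/(2\gamma^2d)$. For all $\mathbf x$ and $t$,*
$$\mathbb E\,\Psi(\mathbf x+t(\mathbf z-\mathbf v))\le\Psi(\mathbf x)+\frac{35\Lambda t^2r^2}{\gamma^2d}.$$

*Proof.* The case $r=0$ is trivial. Otherwise let $\mathbf u=\mathbf v/r$, and consider one row $\mathbf a$ of $\mathbf\Phi$. Its bit is $c=\iota\operatorname{sign}(g)$, where $g=\langle\mathbf a,\mathbf u\rangle+\sqrt{1-\|\mathbf u\|^2}\,\xi$ is standard normal.

The vector $\mathbf a-g\mathbf u$ is independent of $(\iota,g)$ and has the symmetric law $\mathcal N(0,\mathbf I-\mathbf u\mathbf u^\top)$. Therefore
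$$c\,\mathbf a=\iota|g|\,\mathbf u+\mathbf y,$$
where $\mathbf y$ has that same law and is independent of $\iota|g|$. Since $\mathbb E\,\iota|g|=\gamma\sqrt{2/\pi}$ and $\mathbb E\|c\,\mathbf a\|^2=n$, the first two claims follow.

The variance of $\iota|g|$ is at most one. Applying the two cases of (7) in turn gives
$$\mathbb E\|\mathbf x+t(c\,\mathbf a-\mathbb E c\,\mathbf a)\|_p^2\le\|\mathbf x\|_p^2+2(p-1)n^{2/p}t^2 .$$
Apply this successively to the $d$ independent rows, with the scaling in (4). The expectation of $\Psi$ grows by at most $2\pi p\,s(n/s)^{2/p}t^2r^2/(\gamma^2d)$. Finally, $(n/s)^{2/p}\le e$ and $4\pi e<35$. ∎

**Lemma 2.** *If $\mathbf w\in\Omega$ and $\mathbf w^+=\mathbb P_\Omega(\mathbf w-\mathbf g/(2\ell))$, then*
$$\mathcal G(\mathbf w)+\tfrac32\ell^2\|\mathbf w^+-\mathbf w\|^2\le6\ell\big(f(\mathbf w)-f(\mathbf w^+)\big)+9\Psi(\mathbf g-\nabla f(\mathbf w)).$$

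*Proof.* Let $\psi=\Psi(\mathbf g-\nabla f(\mathbf w))$ and $x=\|\mathbf w^+-\mathbf w\|$. The point $\mathbf w^+$ minimizes $q(\mathbf v)=\langle\mathbf g,\mathbf v-\mathbf w\rangle+\ell\|\mathbf v-\mathbf w\|^2$ over $\Omega$. By smoothness and (6),
$$f(\mathbf w^+)-f(\mathbf w)\le q(\mathbf w^+)+\sqrt\psi\,x-\tfrac\ell2x^2\le q(\mathbf w^+)+\tfrac\psi\ell-\tfrac\ell4x^2 .$$
For a maximizer $\mathbf v$ in (2), using (6) again,
$$q(\mathbf w^+)\le q(\mathbf v)\le\langle\nabla f(\mathbf w),\mathbf v-\mathbf w\rangle+\tfrac{3\ell}2\|\mathbf v-\mathbf w\|^2+\tfrac\psi{2\ell}=-\tfrac{\mathcal G(\mathbf w)}{6\ell}+\tfrac\psi{2\ell}.$$
Combine the two bounds and multiply by $6\ell$. ∎

### C. Proof of Theorem 1

**Part 1: recursions.** We have $\|\boldsymbol\delta_i^k\|\le\lambda^k$, and the updates give
$$\mathbf v_i^k=\mathbf v_i^{k-1}-\alpha\mathbf z_i^{k-1}+\boldsymbol\delta_i^k-(1-\alpha)\boldsymbol\delta_i^{k-1}.$$
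By induction, $\|\mathbf v_i^k\|\le Y_i^k$. So Step 2 is well defined, and $r_i^k\le\|\mathbf v_i^k\|+Y_i^k/16$. All second moments are finite, again by induction. Moreover,
$$\mathbf e_i^k=(1-\alpha)\mathbf e_i^{k-1}+(\mathbf z_i^k-\mathbf v_i^k),\qquad\bar{\mathbf e}^k:=\tfrac1m\textstyle\sum_i\mathbf e_i^k=\mathbf g^k-\nabla f(\mathbf w^k).\tag{8}$$

Define the weights $\theta_k=(1+\alpha/2)^{-\max\{T_0-k,0\}}$ and the norm
$$[x]^2:=\sum_{k=0}^{T_0+T-1}\theta_k\,\frac1m\sum_i\mathbb E\|x_i^k\|^2 .$$
Delaying a sequence by one step multiplies this norm by at most $\sqrt{3/2}<1.23$. Since $(1-\alpha)(1+\alpha/2)\le1$, nonnegative sequences with $x_{-1}=0$ satisfy
$$x_k\le(1-\alpha)^2x_{k-1}+y_k\ \text{ for all }k\quad\Longrightarrow\quad\alpha\sum_k\theta_kx_k\le\sum_k\theta_ky_k.\tag{9}$$

**Part 2: the radii.** Let $\omega=\pi n/(2d)$, so that $\alpha\omega\le1/16$. Lemma 1, (8) and (9) give $\alpha[\mathbf e]^2\le\omega[r]^2$, hence $\alpha[\mathbf e]\le[r]/4$. Also $\alpha[\mathbf z]\le\alpha\sqrt{1+\omega}\,[r]\le1.04[r]$. By the triangle inequality,
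$$[r]\le[\lambda]+\tfrac{1.23}4[r]+\tfrac1{16}\big(1.23\cdot2.04\,[r]+2.23[\lambda]\big)\le1.14[\lambda]+0.47[r].$$
Thus $[r]^2\le5[\lambda]^2$.

**Part 3: the sparse error.** Given the past, the $m$ encodings are independent. Applying Lemma 1 to each of them with $t=1/m$ gives
$$\mathbb E\Psi(\bar{\mathbf e}^k)\le(1-\alpha)^2\,\mathbb E\Psi(\bar{\mathbf e}^{k-1})+\frac{35\Lambda}{md}\cdot\frac1m\sum_i\mathbb E(r_i^k)^2 .$$
By (5), $\alpha md\ge1050\Lambda$. Hence (9) and Part 2 yield
$$9\sum_{k\ge T_0}\mathbb E\Psi(\bar{\mathbf e}^k)\le\tfrac9{30}[r]^2\le\tfrac32[\lambda]^2=\tfrac32\theta_0G^2+\tfrac32\sum_{k=T_0+1}^{T_0+T-1}\mathbb E(\lambda^k)^2 .$$
Now sum Lemma 2 over $T_0\le k<T_0+T$. The terms in $\lambda^k$ are absorbed by the left side, and the function values telescope to at most $6\ell\Delta$. Since $\theta_0\le e^{-\alpha T_0/3}$, the theorem follows. ∎

### D. Proof of Theorem 2

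Symbols introduced here are local to this proof. We construct a *puzzle* that costs about $mn$ bits to solve. We then build losses for which about $1+K/\sqrt{mn/s}$ independent puzzles must be solved.

Absolute constants are fixed in the order $L,\eta,A,c_1,C_1,C_2,C$. The constant $L$ comes from Part 3, and $\eta:=1/(4+12L)$. The constant $c_1\le1$ is small, and $A,C_1,C_2,C$ are large. Put
$$\sigma^2:=\frac{c_1m}{\ln(en/s)},\qquad\tau:=C_1\sqrt{mn/s},\qquad n_0:=\lceil8\ln(100m(Q+1)K)\rceil .$$
Let $h\ge0$ be the largest integer such that $N:=2^h-1$ satisfies $C_2(1+\tau N)\le K$. Then $N+1\le K$, and $N+1$ is at least a constant multiple of $1+K/\tau$. Taking $C$ large makes $hn_0/s$ as small as we wish. Let $n':=n-hn_0\ge n/2$.

**Part 1: one puzzle.** Fix disjoint groups $V_1\ni1$ and $V_2$ of $\lfloor m/2\rfloor$ nodes each. Let $\rho=s/(4n')\le1/2$. Independently for each $l\le n'$, draw a pair $\theta^l$ as follows.

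- With probability $\rho$, put $l\in S$, draw a uniform sign $v^l$, and set $\theta^l=(0,2v^l)$.
- Otherwise set $v^l=0$ and $\theta^l=(a^l,-a^l)$, with $a^l$ uniform on $[-2,2]$.

Given $\theta$, a node $i\in V_j$ receives a vector $X_i$ with entries $X_i^l\sim\mathcal N(\theta^l_j,\sigma^2)$, independent over $i$ and $l$. A remaining node receives $X_i=0$.

The *solution* is $\mathbf z^*=A\mathbf v/\sqrt s$. A vector $\mathbf z$ is a *hit* if $\|\mathbf z-\mathbf z^*\|<A/6$.

**Lemma 3.** *There is an absolute $c_2>0$ with the following property. Let a deterministic protocol on the inputs $(X_i)$ send at most $b:=c_2n\sigma^2$ bits. Let a list of at most $e^{s/128}$ vectors be computed from its transcript $\Pi$ and from $X_{V_1}:=(X_i)_{i\in V_1}$. If $s$ exceeds an absolute constant, then*
$$\Pr\big[\,|S|\ge s/8\text{ and the list contains a hit}\,\big]\le1/10 .$$

*Proof.* We use the rectangle property: the inputs that produce a given transcript form a product set over the nodes. Information is measured in nats.

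Let $Z=(S,(a^l)_{l\notin S})$. Given $Z$, the vector $X_{V_1}$ is independent of $(\mathbf v,X_{V_2})$. By the rectangle property, this remains true given $(Z,\Pi)$. The signs are independent given $Z$, so
$$I(\mathbf v;\Pi,X_{V_1}\mid Z)=I(\mathbf v;\Pi\mid Z)\le\rho\sum_lI(v^l;\Pi\mid\theta^{-l},\,l\in S).\tag{10}$$

Fix $l$ and the other pairs $\theta^{-l}$. Let $P_{x,y}$ be the law of $\Pi$ when $\theta^l=(x,y)$. It factorizes as $P_{x,y}(\pi)=p(x,\pi)q(y,\pi)$. Write $H^2(P,P')=1-\sum_\pi\sqrt{P(\pi)P'(\pi)}$ for the squared Hellinger distance. As in [21], the AM–GM inequality for $p(x,\pi)$ and $p(x',\pi)$ gives
$$H^2(P_{x,y},P_{x,y'})+H^2(P_{x',y},P_{x',y'})\le2H^2(P_{x,y},P_{x',y'}).$$
Let $R_a=P_{a,-a}$, and let $J(a)$ be its Fisher information. The curve $a\mapsto R_a$ has Hellinger speed $\sqrt{J(a)/8}$. By the triangle inequality through $P_{0,0}$,
$$H(P_{0,2},P_{0,-2})\le\sqrt2\,\big(H(R_0,R_{-2})+H(R_0,R_2)\big)\le\frac12\int_{-2}^2\sqrt{J(a)}\,da .$$
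The information in a fair choice between laws $P$ and $P'$ is at most $\frac12\sum(P-P')^2/(P+P')\le2H^2(P,P')$. By Cauchy–Schwarz, the information that $\Pi$ carries about the sign $v^l$ is therefore at most $8\,\mathbb E_aJ(a)$, with $a$ uniform on $[-2,2]$.

Next fix $\theta^l=(a,-a)$, and let $\xi_i$ be the standardized noise in $X_i^l$. The score of $R_a$ is $\sigma^{-1}\sum_i\pm\mathbb E[\xi_i\mid\Pi]$. The $\xi_i$ are independent given $\Pi$. Hence for $i\ne j$,
$$\mathbb E\big[\mathbb E[\xi_i\mid\Pi]\,\mathbb E[\xi_j\mid\Pi]\big]=\mathbb E[\xi_i\xi_j]=0 .$$
A law with mean $\boldsymbol\mu$ has relative entropy at least $\|\boldsymbol\mu\|^2/2$ with respect to the standard Gaussian. So, at the fixed $\theta$,
$$J(a)=\sigma^{-2}\,\mathbb E\|\mathbb E[\boldsymbol\xi\mid\Pi]\|^2\le2\sigma^{-2}I(X^l;\Pi).$$

Average over $a$ and $\theta^{-l}$. The columns $X^l$ are independent given $\theta$, so the right side of (10) is at most
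$$\frac{16\rho}{\sigma^2(1-\rho)}\sum_lI(X^l;\Pi\mid\theta)\le\frac{32\rho\,b}{\sigma^2}\le16c_2s .$$

A hit has the wrong sign on at most $s/36$ coordinates of $S$, which is at most $|S|/4$ when $|S|\ge s/8$. If the signs were resampled independently given $Z$, Hoeffding's inequality would bound the probability of the event in the lemma by $e^{s/128}e^{-s/64}$. By Fano's inequality, its actual probability is at most $128(16c_2s+\ln2)/s$. This is at most $1/10$ for small $c_2$ and large $s$. ∎

**Part 2: the losses.** Draw $N+1$ independent puzzles, with supports $S_t$, inputs $X_{i,t}$ and solutions $\mathbf z_t^*$. Put
$$\hat X_{i,t}=\frac{m}{2\lfloor m/2\rfloor}\frac A{\sqrt s}X_{i,t},\qquad\text{so that}\qquad\frac1m\sum_i\hat X_{i,t}=\mathbf z_t^*+\mathbf e_t .$$
The vector $\mathbf e_t$ has independent centred Gaussian entries of variance $O(A^2c_1/\Lambda)$. Call the draw *good* if, for all $i$ and $t$,
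$$s/8\le|S_t|\le s/2,\qquad\|\hat X_{i,t}\|\le\tau,\qquad\max_{|I|\le s}\|(\mathbf e_t)_I\|\le\eta.\tag{11}$$
Use Chernoff and Gaussian tail bounds, with a union bound over the at most $e^\Lambda$ sets $I$. For small $c_1$ and large $C_1$, (11) fails with probability at most $O(mK)e^{-s/32}\le1/100$.

Write $\mathbf w=(\mathbf x_1,\dots,\mathbf x_h,\mathbf z)$, with $\mathbf x_j\in\mathbb R^{n_0}$ and $\mathbf z\in\mathbb R^{n'}$. Take the complete binary tree with leaves $1,\dots,N+1$ and inner vertices $1,\dots,N$, each numbered from left to right. Thus vertex $t$ lies between leaves $t$ and $t+1$. The path to leaf $t$ turns left at vertex $t$, and the path to leaf $t+1$ turns right there. Leaves have height $0$.

We use three auxiliary functions.

- $\nu(\mathbf x)=\sqrt{1+\|\mathbf x\|^2}$. It satisfies $\|\nabla\nu\|\le1$ and $\|\nabla^2\nu\|\le1/\nu$.
- $\chi$ is a fixed smooth nonincreasing function, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.
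- $\varphi_{[x,x']}$ vanishes on $[x'+1,\infty)$. Its derivative is $-2$ on $[x,x']$, zero outside $[x-1,x'+1]$, and linear in between. Its values lie in $[0,2(x'-x+1)]$.

Let $W_j=2^{3j/4}\tau$, $P_0=\tau$ and $P_j=2P_{j-1}+3W_j$, so that $P_j=O(2^j\tau)$. Each vertex $t$ has an independent *key* $\mathbf u_t$, uniform on the unit sphere of $\mathbb R^{n_0}$. If $t$ has height $j$, set
$$y_t=2\langle\mathbf u_t,\mathbf x_j\rangle-\nu(\mathbf x_j),\qquad\beta_t=\chi\big(1+(y_t-2)/W_j\big).$$

For node $i$, leaf $t$ carries the function
$$-\chi(\|\mathbf z\|/\tau)\,\langle\hat X_{i,t},\mathbf z\rangle+\frac{m\,\mathbf 1\{i\in V_1\}}{|V_1|}\,\chi\Big(\frac{12\|\mathbf z-\mathbf z_t^*\|}A\Big)\varphi_{[-4,2]}(y_t).\tag{12}$$
We call the second summand the *release term*, and omit it for $t=N+1$. It vanishes, together with its gradient, unless $\mathbf z$ is a hit for puzzle $t$.

Let vertex $t$ have height $j$, and let its left and right children carry $E_{\rm L}$ and $E_{\rm R}$. Then $t$ carries
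$$E_t=\varphi_{[2,2+W_j]}(y_t)+\beta_t(E_{\rm L}+P_{j-1})+(1-\beta_t)E_{\rm R}.\tag{13}$$
Finally, let
$$F_i=\sum_j(\nu(\mathbf x_j)-1)+\tfrac12\|\mathbf z\|^2+E_{\rm root}.$$
The average $F$ of the $F_i$ has the same form, with averaged leaf functions. Parts 3 and 4 assume a good draw.

**Part 3: smoothness and initial gap.** All these functions have locally Lipschitz gradients, so it suffices to bound Hessians almost everywhere. A leaf function has value $O(\tau^2)$, gradient $O(\tau)$ and Hessian $O(1)$, uniformly in $A\ge1$.

Since $y_t\le\nu$, we have $|d\beta_t/dy_t|=O(\nu/W_j^2)$. Therefore
$$\|\nabla\beta_t\|=O(1/W_j),\qquad\|\nabla^2\beta_t\|=O(1/W_j^2).$$
Induction on the height in (13) gives $|E_t|=O(2^j\tau^2)$ and $\|\nabla E_t\|=O(2^{j/4}\tau)$. Hence
$$\nabla^2E_t=\nabla^2\big(\varphi_{[2,2+W_j]}(y_t)\big)+\beta_t\nabla^2E_{\rm L}+(1-\beta_t)\nabla^2E_{\rm R}+O(2^{-j/2}).$$
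Unroll this identity. The weights at each height sum to one, so the leaves and the remainders contribute $O(1)$. The first terms contribute a block-diagonal matrix with one $O(1)$ block for each $\mathbf x_j$. Thus every $\nabla F_i$ is $L$-Lipschitz, for an absolute $L$ independent of the later constants.

Each $F_i$ is bounded below, and $\|\nabla F_i(0)\|=\|\hat X_{i,1}\|\le\tau$. On $\Omega$, (11) gives $F\ge\frac12\|\mathbf z\|^2-2A\|\mathbf z\|\ge-2A^2$. Also $F(0)=O(\tau N)$. For large $C_2$, it follows that $F(0)-\inf_\Omega F\le\eta^2K/L$.

Put $\vartheta=L\varepsilon/(\ell\eta)$ and $f_i(\mathbf w)=(\ell\vartheta^2/L)F_i(\mathbf w/\vartheta)$. These losses satisfy Assumption 1 with the stated $G$. Let $\mathcal G_F$ be the gap (2) for $(F,L)$. Then $\mathcal G(\vartheta\mathbf w)\le\varepsilon^2$ if and only if $\mathcal G_F(\mathbf w)\le\eta^2$.

**Part 4: stationary points.**

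**Lemma 4.** *If $\mathbf w\in\Omega$ and $\mathcal G_F(\mathbf w)\le\eta^2$, then $\mathbf z$ is a hit for puzzle $N+1$. If $N\ge1$, then also $y_N>0$.*

*Proof.* For $|I|\le s$, test (2) with the vector that equals $\mathbf w-\nabla F/(3L)$ on $I$ and zero elsewhere. The choice $I=\operatorname{supp}\mathbf w$ shows that the gradient has norm at most $\eta$ on the support. Using this for a general $I$ gives
$$\|(\nabla F)_I\|\le\eta+3L\|\mathbf w_{I^c}\|.\tag{14}$$

*The gradient in $\mathbf x$ is small.* The Jacobian of $\chi(\|\mathbf z\|/\tau)\mathbf z$ is a bounded combination of $\mathbf I$ and $\mathbf z\mathbf z^\top/\|\mathbf z\|^2$. By (11), each averaged leaf therefore has gradient $O(A)$ on $\operatorname{supp}\mathbf z$. Since $\nabla_{\mathbf z}F$ is $\mathbf z$ plus a convex combination of leaf gradients, $\|\mathbf z\|=O(A)$.

For large $C_1$, this gives $\|\mathbf z\|<\tau$, and all averaged leaves lie in $[-\tau/2,\tau/2]$. By induction, the values at height $j$ lie in $[-\tau/2,P_j-\tau/2]$. So at every vertex,
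$$E_{\rm L}+P_{j-1}-E_{\rm R}\ge0.\tag{15}$$

Let $I$ consist of all $\mathbf x$-coordinates and the $s-hn_0$ largest entries of $\mathbf z$. Then $\|\mathbf w_{I^c}\|\le\|\mathbf z\|\sqrt{hn_0/(s-hn_0)}\le\eta$. By (14),
$$\|\nabla_{\mathbf x_j}F\|\le1/4\qquad\text{for all }j.\tag{16}$$

*The tree selects one leaf.* Suppose that all proper ancestors of a vertex $t$ of height $j$ have $\beta\in\{0,1\}$ and give $t$ weight one. Within $E_t$, the block $\mathbf x_j$ enters only through $y_t$. Therefore
$$\nabla_{\mathbf x_j}F=\nabla\nu-\mu\,(2\mathbf u_t-\nabla\nu),\qquad\mu:=-\partial E_t/\partial y_t .$$
The number $\mu$ has three contributions: from the first term of (13), from $\beta_t$, and from the release term of leaf $t$. All three are nonnegative, the second by (15).

Since $\|2\mathbf u_t-\nabla\nu\|\ge1$, (16) forces $\mu<2$. The first contribution equals $2$ on $[2,2+W_j]$, so $y_t$ lies outside this interval and $\beta_t\in\{0,1\}$.

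We also claim that $y_t\ge-4$. Otherwise $y_t\ge-3\nu$ gives $\nu>4/3$, and
$$\langle\nabla_{\mathbf x_j}F,\mathbf x_j\rangle=\|\mathbf x_j\|^2/\nu-\mu(y_t+1/\nu)\ge\|\mathbf x_j\|^2/\nu>\|\mathbf x_j\|/2,$$
contrary to (16).

Descending from the root, we conclude that a single leaf has weight one. Its path has $y\in[-4,2)$ at every left turn and $y>2$ at every right turn. From now on, let $t$ denote this leaf.

*The puzzle of this leaf is solved.* We have $\nabla_{\mathbf z}F=\mathbf z-\mathbf z_t^*-\mathbf e_t+\mathbf b$, where $\mathbf b$ comes from the release term and $\|\mathbf b\|=O(1/A)\le\eta$. Restricting to $\operatorname{supp}\mathbf z\setminus S_t$ gives $\|\mathbf z_{S_t^c}\|\le3\eta$. Now apply (14) with $I$ consisting of $S_t$ and all $\mathbf x$-coordinates. This yields
$$\|\mathbf z-\mathbf z_t^*\|\le(6+9L)\eta\le A/12 .$$

*The leaf is the last one.* If $t\le N$, the path turns left at vertex $t$, so $y_t\in[-4,2)$. The cutoff in the release term equals one, so this term contributes $2$ to $\mu$ at vertex $t$. That contradicts $\mu<2$. Hence $t=N+1$, and the path turns right at vertex $N$ when $N\ge1$. ∎

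**Part 5: every puzzle must be solved.** Consider a protocol of cost at most $(N+1)b/2$, and fix its randomness. We enforce its bit and query limits on all inputs by truncation. We treat its output as one more query of node 1. Between two broadcast bits, the nodes make their queries in a fixed order.

We simulate the protocol with a counter $r$, initially zero. A query is answered as if, for every vertex $t>r$, we had $\beta_t\equiv1$ and the first term of (13) were equal to its maximum. If $r\le N$, the querying node is in $V_1$, and its $\mathbf z$ is a hit for puzzle $r+1$, the counter then increases by one.

At counter $r$, the leaves beyond $r+1$ have weight zero. An answer to node $i$ that does not increase the counter therefore depends only on the query, the keys $1,\dots,r$, the puzzles $1,\dots,r$, and $X_{i,r+1}$. An answer that increases it may also depend on $\mathbf z_{r+1}^*$ and $\mathbf u_{r+1}$.

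Call a query made at counter $r$ *lucky* if $y_t>0$ for some $t>r$. This requires $\langle\mathbf u_t,\mathbf x_j\rangle>\|\mathbf x_j\|/2$ for a key that is independent of the history. By the spherical cap bound, a lucky query occurs with probability at most
$$m(Q+1)Ne^{-n_0/8}\le1/100 .$$
Without lucky queries, the simulation agrees with the true run. If in addition the draw is good and the output succeeds, Lemma 4 shows that the counter ends at $N+1$.

Let *stage* $t$ be the period during which the counter equals $t-1$. Call it *cheap* if $|S_t|\ge s/8$ and the counter reaches $t$ after at most $b$ bits have been sent in this stage.

Condition on the keys and the earlier puzzles. This fixes the state at the start of stage $t$, if it is reached, and leaves the law of puzzle $t$ unchanged. Continue from that state with the counter frozen and the release term of leaf $t$ deleted, stopping before more than $b$ bits are sent. The result is a deterministic protocol on $(X_{i,t})_i$, and it agrees with the simulation up to the first hit by a node of $V_1$. The queries of $V_1$ form a list of at most $m(Q+1)\le e^{s/128}$ vectors, determined by the transcript and the inputs of $V_1$. By Lemma 3, stage $t$ is cheap with probability at most $1/10$.

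On a good draw, completing all stages with $(N+1)b/2$ bits requires at least half of them to be cheap. By Markov's inequality, this has probability at most $1/5$. Averaging over the protocol's randomness, its success probability conditional on a good draw is at most $(0.2+0.01)/0.99<1/2$. It therefore fails on some admissible instance.

Hence the cost must exceed $(N+1)b/2$, which is at least a constant multiple of
$$n\sigma^2\Big(1+\frac K\tau\Big)\asymp\frac{mn+\sqrt{mns}\,K}{\ln(en/s)} .\qquad∎$$

### E. Proof of Theorem 3

*Privacy.* Condition on the shared matrices and the earlier bits. Then only the bit of node $i$ depends on $f_i$. Multiplying a bit by a random sign of mean $\tanh(x/2)$ is $x$-differentially private.

We use three facts about zero-concentrated differential privacy (zCDP) from [25]:

- $x$-differential privacy implies $(x^2/2)$-zCDP;
- zCDP parameters add under adaptive composition;
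- $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\ln(1/\delta_0)},\delta_0)$-differential privacy.

The total parameter is at most $\varepsilon_1^2/2+T\cdot\varepsilon_1^2/(2T)=\varepsilon_1^2$. The resulting privacy level is at most $\varepsilon_0/9+2\varepsilon_0/3\le\varepsilon_0$.

*Accuracy.* Assumptions 1 and 2 give $\|\mathbf v_i^k\|\le r$ at every step. The error $\bar{\mathbf e}^k=\mathbf g^k-\nabla f(\mathbf w^k)$ satisfies
$$\bar{\mathbf e}^k=(1-\alpha)\bar{\mathbf e}^{k-1}+\tfrac1m\textstyle\sum_i(\mathbf z_i^k-\mathbf v_i^k).$$
For $0<x\le1/3$ we have $\tanh^2(x/2)\ge x^2/5$. Lemma 1 therefore gives $\mathbb E\Psi(\bar{\mathbf e}^0)\le\kappa u^2$ and, for $k\ge1$,
$$\mathbb E\Psi(\bar{\mathbf e}^k)\le(1-\alpha)\mathbb E\Psi(\bar{\mathbf e}^{k-1})+2\kappa T\big(\mathbb E(\lambda^k)^2+\alpha^2u^2\big).$$
Summing, with $\alpha=12\kappa T$, we obtain
$$9\sum_{k<T}\mathbb E\Psi(\bar{\mathbf e}^k)\le9T\kappa u^2+\tfrac32\sum_{k=1}^{T-1}\mathbb E(\lambda^k)^2+\tfrac32T\alpha^2u^2 .$$
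Insert this into the sum of Lemma 2 over $k<T$ and divide by $T$. ∎
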